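# The Minimax Price of an Inexact Density Ratio for Backward General Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward general value function (GVF) summarizes the past of a trajectory given its present state. Off-policy methods such as GenTD evaluate it by reweighting samples with an estimated density ratio. Their guarantees contain a ratio-error term that does not decrease with the sample size. We determine, up to absolute constants, how much of this term is necessary. Consider $k$ normalized GVFs with causal filtering on $N$ state-action pairs, and let $\tau=\sum_i(1-\gamma_i)^{-1}$. Suppose that the GVFs are linearly realizable and the ratio estimate has relative error $\varepsilon$. In the behavior-agnostic setting, the minimax squared error falls to $\Theta(\min\{1,\tau\varepsilon^2\})$ and stays there up to a sample size of order $N/(\sqrt\tau\log N)$. The lower bound uses only four well-conditioned, Bellman-complete features per GVF. Forward GVFs have no such floor when $\tau\varepsilon^2\le1/4$. If the sampling distribution is known, the floor declines slowly: with $N^\alpha$ samples and large $N$, the minimax error is $\Theta(\min\{1,(1-\alpha)\tau\varepsilon^2\})$.

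## 1 Introduction

A **forward GVF** is an expected accumulation of future signals. A **backward GVF** accumulates past signals instead, and is used, for example, in anomaly detection [2]. The two behave differently off-policy. The forward Bellman equation holds under every sampling distribution, whereas the backward equation refers to the stationary distribution of the target policy.

Xu, Yang, Wang and Liang [1] introduced GenTD to evaluate triangular systems of GVFs of either kind, which they call GVFs with causal filtering. GenTD corrects each temporal difference (TD) update with a learned density ratio. Their Theorem 1 bounds its squared error by
$$\mathcal O(1/T)+\mathcal O(\varepsilon_\rho/\lambda_G^2),$$
where $\varepsilon_\rho$ is the root-mean-square error of the limiting ratio and $\lambda_G$ is proportional to $1-\gamma_{\max}$. The second term remains even when the features represent the GVFs exactly. They also show that gradient TD, which makes no correction, can miss a representable backward GVF. Both results concern particular algorithms, which leaves the following question open.

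- *When the features are exact and the density ratio is not, what is the smallest error that any algorithm can achieve?*

**Our Contributions.** **(a)** We show that every behavior-agnostic algorithm has squared error $\Omega(\min\{1,\tau\varepsilon^2\})$ unless its sample size is nearly linear in $N$. This includes algorithms that refine the ratio from the data. **(b)** We give a matching upper bound that needs the ratio to be accurate only on average. It involves neither a mixing time nor a feature condition number. **(c)** We determine the minimax error when the sampling distribution is known. Reducing the floor by a factor $L$ then costs $N^{1-\Theta(1/L)}$ samples. **(d)** For uniformly accurate ratios, we show that the GenTD fixed point attains the optimal backward floor and is exact for forward GVFs.

**Related Work.** Backward GVFs were formalized in [2], which proves off-policy convergence given the true ratio. The closest upper bound to ours is that of [1]. We know of no earlier minimax lower bound for backward GVFs. For forward value functions, [3] proves that realizability and coverage can require $\Omega(N^{1/3})$ samples, and [4] relates such hardness to state aggregation. Those results concern classes that are not Bellman complete. Our Theorem 1 holds with completeness and with data arbitrarily close to on-policy.

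Treating a nuisance estimate as a black box of given accuracy follows [5]. A gap between known and unknown behavior policies was established for bandits in [6]. Like that work, we use Chebyshev moment matching, as developed for support estimation in [7]. Our estimator compares candidates in pairs, as in [8, 9]. Its known-distribution version uses higher-order U-statistics in the spirit of [10, 11]. Proposition 2 combines the energy argument of [12] with the total-variance argument of [13].

## 2 Markov Decision Process and Backward General Value Function

The target policy induces an irreducible kernel $P$ on $\mathcal X=\mathcal S\times\mathcal A$, where $|\mathcal X|\le N$. Let $\mu$ be its stationary distribution and $(X_t)_{t\in\mathbb Z}$ the stationary chain. We write $|\cdot|$ for the Euclidean norm and $\|f\|_\mu^2=\mathbb E|f(X_0)|^2$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

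A backward GVF with causal filtering is the solution $G=(G_1,\dots,G_k)$, with $G_i:\mathcal X\to\mathbb R^{d_i}$, of
$$G_i(X_1)=\mathbb E\Big[B_i(X_1)+\sum_{j\le i}m_{ij}(X_0,X_1)G_j(X_0)\,\Big|\,X_1\Big],\qquad m_{ii}=\gamma_iI,\quad \gamma_i\in(0,1).\tag{1}$$
This is the sampled form used by GenTD. Exchanging $X_0$ and $X_1$ defines a forward GVF.

Let $M$ be the lower-triangular matrix with $M_{ij}=\max_{x,x'}\|m_{ij}(x,x')\|_{\rm op}$. After rescaling $G_1,\dots,G_k$ in turn, we may assume
$$\max_x|B_i(x)|+\sum_jM_{ij}\le1\qquad\text{for all }i.\tag{2}$$
Then $|G_i(x)|\le1$. For a single GVF whose signal is bounded by one, undoing the normalization multiplies squared errors by $(1-\gamma)^{-2}$.

**Definition 1 (Total horizon).** The total horizon is $\tau=\sum_{i=1}^k(1-\gamma_i)^{-1}$. We assume $\tau\ge2$.

## 3 Off-Policy Evaluation with an Inexact Ratio: Formulation and Algorithm

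### 3.1 Problem Formulation

The learner observes $T\ge2$ independent transitions $(x_t,x_t')$, with $x_t\sim D$ and $x_t'\sim P(x_t,\cdot)$, where $D>0$. It knows $B$ and $m$. It also receives a fixed estimate $\hat\rho\ge0$ of the density ratio $\rho=\mu/D$. The setting is *behavior-agnostic* if $D$ is unknown. Define
$$w=\hat\rho/\rho,\qquad \varepsilon_H^2=\mathbb E_D\big(\sqrt{\hat\rho}-\sqrt\rho\big)^2=\mathbb E\big(\sqrt{w(X_0)}-1\big)^2.$$
The error $\varepsilon_\rho=(\mathbb E_D(\hat\rho-\rho)^2)^{1/2}$ used in [1] satisfies $\varepsilon_H^2\le\min\{\varepsilon_\rho,\ \varepsilon_\rho^2/\min_x\rho(x)\}$.

### 3.2 Linear Function Approximation and Minimax Risk

Each GVF has known features $\phi_i:\mathcal X\to\mathbb R^{K_i}$. Let $\mathcal V$ be the space of tuples $f=(\theta_i^\top\phi_i)_{i\le k}$, with $\sum_iK_id_i\le p$ parameters. Let $\mathcal F$ be its unit ball under $\|f\|_\infty=\max_{i,x}|f_i(x)|$. We assume throughout that $G\in\mathcal F$. The loss of an estimate $f$ is
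$$\mathcal L(f)=\max_i\|f_i-G_i\|_\mu^2.$$

Fix $\gamma_1,\dots,\gamma_k$, $p\ge4k$ and $\varepsilon\in(0,1/2]$. Consider all instances as above with $\hat\rho\le2$ and $\max_x|w(x)-1|\le\varepsilon$. Let $\mathfrak R(N,T)$ be the infimum, over all behavior-agnostic estimators, of the worst-case expected loss. Let $\mathfrak R_{\rm known}(N,T)$ be the same quantity when the estimator also receives $D$. Estimators need not take values in $\mathcal F$.

### 3.3 A Pairwise Testing Approach

For $a,b$ in a Euclidean unit ball, define the symmetric potential
$$\Psi(a,b)=\frac{|a-b|^2}{8-|a+b|^2}\ \ge\ \frac{|a-b|^2}{8}.$$
Given $f\in\mathcal V$ and a path $x_0,\dots,x_n$, form the bootstrapped values
$$f^{[0]}=f(x_0),\qquad f_i^{[t]}=B_i(x_t)+\sum_{j\le i}m_{ij}(x_{t-1},x_t)f_j^{[t-1]}.$$
For $f,g\in\mathcal F$, the evidence that $g$ provides against $f$ on this path is
$$S_i(f,g)=\ell_i(f,g)-\frac{\ell_i(f,g)^2}{128},\qquad \ell_i(f,g)=\big\langle\nabla_1\Psi(f_i(x_n),g_i(x_n)),\ f_i(x_n)-f_i^{[n]}\big\rangle .$$
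The linear term tests the TD error of $f$. The quadratic term discounts evidence that a ratio error could have produced.

**Algorithm 1 (Pairwise TD testing).**

1. Take a $1/T$-net $\mathcal N\subset\mathcal F$ under $\|\cdot\|_\infty$, with $|\mathcal N|\le(3T)^p$.
2. With $n=1$, compute $\hat S_i(f,g)=\frac1T\sum_t\hat\rho(x_t)S_i(f,g;x_t,x_t')$.
3. Return $\tilde G\in\arg\min_{f\in\mathcal N}\max_{g\in\mathcal N,\,i\le k}\hat S_i(f,g)$.

When $D$ is known, we replace step 2 by an average over longer paths, assembled from transitions with matching endpoints (Appendix E).

## 4 Main Theorems

We begin with a contraction property that holds on every path. Put $Q_i=\ell_i-\ell_i^2/64$, so that $Q_i\le S_i$.

**Proposition 1 (Pathwise Contraction).** *Let $f,g\in\mathcal F$ and $\Psi_i(x)=\Psi(f_i(x),g_i(x))$. On every path, $|\ell_i|\le3$ and*
$$Q_i(f,g)+Q_i(g,f)\ \ge\ \Psi_i(x_n)-\sum_j(M^n)_{ij}\Psi_j(x_0).\tag{3}$$

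The contraction survives subtracting the squared tests. This surplus absorbs the ratio error in our upper bounds.

Next, consider the fixed point of GenTD with weights $\hat\rho$ and no parameter constraint. It is the $f\in\mathcal V$ satisfying
$$\mathbb E\big[w(X_0)\langle u_i(X_1),\,f_i^{[1]}-f_i(X_1)\rangle\big]=0\qquad\text{for all }u\in\mathcal V,\ i\le k.\tag{4}$$
For forward GVFs, $X_0$ and $X_1$ are exchanged inside the inner product.

**Proposition 2 (Fixed Point of GenTD).** *Suppose $|w-1|\le\varepsilon$ and $\tau\varepsilon^2\le1/4$. Then (4) has a unique solution $f$. For backward GVFs, $\mathcal L(f)\le8\tau\varepsilon^2$. For forward GVFs, $f=G$.*

Our main theorem shows that no algorithm can remove the backward error.

**Theorem 1 (Irreducible Floor).** *If $N\ge2$ and $T\le cN/(\sqrt\tau\log N)$, then*
$$\mathfrak R(N,T)\ge c\min\{1,\tau\varepsilon^2\}.$$
*The hard instances have scalar GVFs and $\hat\rho\equiv1$. All $k$ GVFs share four features, with $|\phi|=1$ and $\mathbb E_\mu[\phi\phi^\top]=I/4$. The space $\mathcal V$ is closed under the backward Bellman operator.*

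The floor depends on the sum of the horizons. It therefore grows linearly with the number of GVFs, until it saturates, even when all discount factors equal $1/2$.

**Theorem 2 (Matching Upper Bound).** *If $\hat\rho\le W$ with $W\ge1$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal L(\tilde G)\le C\tau\Big(\varepsilon_H^2+\frac{Wp\log T}{T}\Big).$$

Theorems 1 and 2 give $\mathfrak R(N,T)\asymp\min\{1,\tau\varepsilon^2\}$ throughout the range
$$p\,\varepsilon^{-2}\log T\ \le\ T\ \le\ cN/(\sqrt\tau\log N).$$
Additional data in this range improve the minimax risk by at most a constant factor. Knowing $D$ changes this conclusion.

**Theorem 3 (Known Sampling Distribution).** *Let $L$ be a positive integer.*

*(a) If $L\ge2$, $N\ge106L\sqrt\tau$ and $T\le cN^{1-1/L}/\sqrt\tau$, then*
$$\mathfrak R_{\rm known}(N,T)\ge c\min\{1,\tau\varepsilon^2/L\}.$$

*(b) Suppose $\hat\rho\le W$ with $W\geq 1$, $1/2\le w\le2$ and $\varepsilon_H\le\varepsilon$. If*
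$$T\ge CW^2L^6\varepsilon^{-6}\,p\log T\cdot N^{1-1/L},$$
*then an estimator that knows $D$ achieves $\mathbb E\,\mathcal L\le C\tau\varepsilon^2/L$.*

**Corollary 1.** *Fix $\gamma_1,\dots,\gamma_k,p,\varepsilon$ and $\alpha\in(0,1)$, and let $T=\lfloor N^\alpha\rfloor$. For all sufficiently large $N$,*
$$\mathfrak R(N,T)\asymp\min\{1,\tau\varepsilon^2\},\qquad \mathfrak R_{\rm known}(N,T)\asymp\min\{1,(1-\alpha)\tau\varepsilon^2\},$$
*with absolute implied constants.*

*Proof.* The zero estimator has loss at most one. The first claim then follows from Theorems 1 and 2. For the second, put $y=1/(1-\alpha)$. Apply Theorem 3(a) with $L=\lfloor y\rfloor+1\le2y$, and Theorem 3(b) with $L=\lceil y\rceil-1\ge y/2$. ∎

**Comparison with the GenTD Guarantee.** Consider one normalized GVF with well-conditioned features and $\rho\asymp1$. The non-vanishing term in [1, Theorem 1] is then of order $\tau^2\varepsilon_\rho$, and its proof supports $\tau^2\varepsilon_\rho^2$. Theorem 2 reduces this to $\tau\varepsilon_\rho^2$. Theorem 1 rules out any further reduction by a bound that is independent of $N$. For an unnormalized signal bounded by one and $\varepsilon^2\le1-\gamma$, the price of the ratio error is $\Theta(\varepsilon^2/(1-\gamma)^3)$.

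## 5 Conclusion

We determined the minimax cost of an inexact density ratio for backward GVFs with causal filtering, both with and without knowledge of the sampling distribution. Exact features and Bellman completeness do not remove this cost.

Algorithm 1 searches over a net and is not computationally efficient. The sample thresholds in Theorem 3 agree in their power of $N$, but not in their other factors. The behavior-agnostic risk beyond the range of Theorem 1 and the undiscounted case are not addressed here.

## References

[1] T. Xu, Z. Yang, Z. Wang, and Y. Liang. A unified off-policy evaluation approach for general value function. arXiv:2107.02711, 2021. Revised version in *NeurIPS*, 2022.

[2] S. Zhang, V. Veeriah, and S. Whiteson. Learning retrospective knowledge with reverse reinforcement learning. *NeurIPS*, 2020.

[3] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919, 2021.

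[4] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

[5] S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[6] C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

[7] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[8] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[9] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[10] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

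[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[12] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[13] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

# Supplementary Materials

## A Proofs of Propositions 1 and 2

### A.1 Supporting Lemmas

Inequalities between vectors are entrywise.

**Lemma 1.** *We have $(I-M)^{-1}\mathbf 1\le\tau\mathbf 1$. For $n\ge1$, we also have $M^n\mathbf 1\le(\tau/n)\mathbf 1$ and $(I-M^n)^{-1}\mathbf 1\le(1+\tau/n)\mathbf 1$. Both inverses have nonnegative entries.*

*Proof.* The spectral radius of $M$ is less than one, so both inverses are Neumann series. By (2), the vector $v=\sum_{t\ge0}M^t\mathbf 1$ satisfies
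$$(1-\gamma_i)v_i=1+\sum_{j<i}M_{ij}v_j\le1+(1-\gamma_i)\max_{j<i}v_j.$$
Induction gives $v_i\le\sum_{j\le i}(1-\gamma_j)^{-1}$. The other bounds follow because $M^t\mathbf 1$ is nonincreasing in $t$. ∎

**Lemma 2.** *Let $a,b,\tilde a,\tilde b$ lie in the unit ball. Put $\ell=\langle\nabla_1\Psi(a,b),a-\tilde a\rangle$ and $\ell'=\langle\nabla_1\Psi(b,a),b-\tilde b\rangle$. Then $|\ell|,|\ell'|\le3$ and*
$$R:=\Psi(\tilde a,\tilde b)-\Psi(a,b)+\ell+\ell'\ \ge\ (\ell^2+\ell'^2)/64.$$
*In particular, $\Psi$ is jointly convex.*

*Proof.* Set $u=a-b$, $s=a+b$, $q=8-|s|^2\in[4,8]$ and $v=u/q$. Define $\tilde u,\tilde s,\tilde q$ likewise. Since $|u|\le2$ and $|u||s|\le|a|^2+|b|^2\le2$, we have $|v|\le1/2$ and $|v||s|\le1/2$.

The two partial gradients of $\Psi$ are $\pm2v+2|v|^2s$. Each has norm at most $3|v|$, which proves $|\ell|,|\ell'|\le3$. Expanding squares gives
$$R=R_1+R_2,\qquad R_1=|v|^2|\tilde s-s|^2,\qquad R_2=\frac{|\tilde u-u+(q-\tilde q)v|^2}{\tilde q}.$$
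Since $|q-\tilde q|\le4|\tilde s-s|$, we get $|\tilde u-u|\le\sqrt{8R_2}+4\sqrt{R_1}\le5\sqrt R$. Hence
$$|\ell|,|\ell'|\le\tfrac32|v|\big(|\tilde u-u|+|\tilde s-s|\big)\le\tfrac{21}4\sqrt R.$$
The claim follows from $2(21/4)^2<64$. ∎

**Lemma 3.** *On the stationary chain, $\mathbb E[\ell_i(G,g)\mid X_n,X_{n+1},\dots]=0$ for every $g\in\mathcal F$.*

*Proof.* It suffices to show that $\mathbb E[G^{[t]}\mid X_t,X_{t+1},\dots]=G(X_t)$. This holds at $t=0$. For the induction step, condition first on $X_{t-1},X_t,\dots$, which replaces $G^{[t-1]}$ by $G(X_{t-1})$. Then use the Markov property and (1). ∎

### A.2 Proof of Proposition 1

By (2), $f_i^{[t]}$ is a convex combination of the vectors $(m_{ij}/M_{ij})f_j^{[t-1]}$, with weights $M_{ij}$, and one vector in the unit ball that does not depend on $f$. Terms of zero weight are omitted. Thus all bootstrapped values lie in the unit ball.

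We have $\Psi(a,a)=0$, and $\Psi(Aa,Ab)\le\Psi(a,b)$ whenever $\|A\|_{\rm op}\le1$. Joint convexity therefore gives
$$\Psi(f_i^{[t]},g_i^{[t]})\le\sum_jM_{ij}\Psi(f_j^{[t-1]},g_j^{[t-1]}).$$
Iterate this inequality, and apply Lemma 2 with $(a,b)=(f_i(x_n),g_i(x_n))$ and $(\tilde a,\tilde b)=(f_i^{[n]},g_i^{[n]})$. ∎

We record three consequences.

- We have $|S_i|\le4$ and $S_i^2\le2\ell_i^2$.
- The score $S_i$ is $C$-Lipschitz in $(f,g)$ under $\|\cdot\|_\infty$. Indeed, $f\mapsto f_i^{[n]}$ is $1$-Lipschitz, and $v,s$ in Lemma 2 are bounded Lipschitz functions of $(a,b)$.
- Let $e_i(f)=\mathbb E\Psi(f_i(X_0),G_i(X_0))$. Lemma 3 gives $\mathbb EQ_i(G,f)\le0$, so (3) implies
$$\mathbb EQ_i(f,G)\ge\big((I-M^n)e(f)\big)_i,\qquad\text{and}\qquad \mathcal L(f)\le8\max_ie_i(f).\tag{5}$$

### A.3 Proof of Proposition 2

Let $f$ solve (4) and put $u=f-G$. Define
$$E_i=\|u_i\|_\mu^2,\qquad \tilde u_i=\sum_jm_{ij}u_j(X_0),\qquad \delta_i=G_i^{[1]}-G_i(X_1),\qquad V_i=\mathbb E|\delta_i|^2.$$
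Equations (4) and (1) give
$$\mathbb E[w\langle u_i(X_1),u_i(X_1)-\tilde u_i\rangle]=\mathbb E[(w-1)\langle u_i(X_1),\delta_i\rangle]\le\frac{E_i}{8\tau}+2\tau\varepsilon^2V_i.\tag{6}$$
Let $a^2=\mathbb E|u_i(X_1)-\tilde u_i|^2$. Jensen's inequality gives $\mathbb E|\tilde u_i|^2\le(ME)_i$. So the left side of (6) is at least
$$\tfrac12\big(E_i-(ME)_i+a^2\big)-\varepsilon a\sqrt{E_i}\ \ge\ \tfrac12\big(E_i-(ME)_i-\varepsilon^2E_i\big).$$
Since $\varepsilon^2\le1/(4\tau)$, it follows that $(I-M)E\le E/(2\tau)+4\tau\varepsilon^2V$.

Put $g_i=\|G_i\|_\mu^2$. By (1) and convexity,
$$V_i=\mathbb E|G_i^{[1]}|^2-g_i\le\big((I-M)(\mathbf 1-g)\big)_i.$$
Thus $(I-M)^{-1}V\le\mathbf 1$. Lemma 1 now yields $\max_iE_i\le\frac12\max_iE_i+4\tau\varepsilon^2$, which is the claimed bound.

For a solution $u$ of the homogeneous system, the left side of (6) is zero, and the same argument gives $u=0$. Hence the square linear system (4) has a unique solution.

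For forward GVFs, the TD error of $G$ has mean zero given $X_0$, so $G$ solves the system for every $w$. The uniqueness argument is unchanged. ∎

## B Construction of the Hard Instances

The chain moves around a circle, taking one step every $L$ transitions. Between steps it passes through one of many two-rail ladders. The small drift around the circle is determined by products of hidden signs, and each transition depends on only one sign.

### B.1 Ladder Chains

Fix $L\ge2$ and set
$$H=\max\{1,\tau/L\},\qquad Z=\lceil52\sqrt H\rceil,\qquad \omega=2\pi/Z,\qquad \varepsilon_0=\min\{\varepsilon/2,\ 2^{-12}/\sqrt H\}.$$
There are $Y=\lfloor N/(2ZL)\rfloor$ ladders, and both applications below ensure $Y\ge1$. Ladder $y$ has weight $q_y>0$, with $\sum_yq_y=1$, and signs $b_{y,0},\dots,b_{y,L-1}\in\{\pm1\}$. Its *parity* is $b_y=\prod_hb_{y,h}$.

The MDP has one action. Its states are the roots $(u,0)$ and the ladder states $(u,h,y,\sigma)$. Here $u\in\mathbb Z/Z\mathbb Z$ is the phase, $1\le h<L$ is the layer, and $\sigma=\pm1$. There are at most $N$ states. The transitions are
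$$\begin{aligned}
(u,0)&\to(u,1,y,\sigma)&&\text{with probability }q_y(1+\varepsilon_0b_{y,0}\sigma)/2,\\
(u,h,y,\sigma)&\to(u,h+1,y,b_{y,h}\sigma)&&\text{for }1\le h\le L-2,\\
(u,L-1,y,\sigma)&\to(u+b_{y,L-1}\sigma,\,0).
\end{aligned}$$

Let $D(u,0)=1/(ZL)$ and $D(u,h,y,\sigma)=q_y/(2ZL)$. The chain is irreducible. Substitution into $\mu P=\mu$ shows that
$$\rho(u,0)=1,\qquad \rho(u,h,y,\sigma)=1+\varepsilon_0b_{y,0}\cdots b_{y,h-1}\sigma.$$
We take $\hat\rho\equiv1$, so $|w-1|\le2\varepsilon_0\le\varepsilon$. The phase increments of successive passages are independent signs with mean
$$\beta=\varepsilon_0\sum_yq_yb_y.$$

Set $B_1=(1-\gamma_1)\cos(\omega u)$. For $i\ge2$, set $B_i=0$ and $m_{i,i-1}=1-\gamma_i$. All other off-diagonal couplings vanish, so (2) holds.

Expanding (1) as a Neumann series shows that $G_i(x)$ is the expected value of $\cos(\omega u)$ at time $-\xi_i$, given $X_0=x$. Here $\xi_i+1$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with means $(1-\gamma_j)^{-1}$, $j\le i$.

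In the stationary chain, the current phase is uniform and independent of the layer and of the sequence of passages. Thus the completed passages are independent of $X_0$. From layer $h$, the last $\xi$ transitions contain $\lceil(\xi-h)/L\rceil$ phase increments. Therefore, at every state with phase $u$ and layer $h$,
$$G_i=\operatorname{Re}\big[e^{\mathrm i\omega u}a_{i,h}(\beta)\big],\qquad a_{i,h}(\beta)=\mathbb E\,\chi^{\lceil(\xi_i-h)/L\rceil},\qquad \chi=\cos\omega-\mathrm i\beta\sin\omega.\tag{7}$$

These chains are periodic, but periodicity is inessential. Replacing $P$ by $(1-\iota)P+\iota I$ preserves $\mu$ and only randomizes the data further. The GVFs keep the form $\operatorname{Re}[e^{\mathrm i\omega u}a_{i,h}]$, with coefficients that depend continuously on $(\beta,\iota)$ alone. Taking $\iota$ small gives the same lower bounds for aperiodic chains.

### B.2 Supporting Lemmas

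Call an instance *positive* if $\beta\ge\varepsilon_0/8$ and *negative* if $\beta\le-\varepsilon_0/8$.

**Lemma 4 (Separation).** *Let $G$ and $G'$ belong to a positive and a negative instance. In every layer $h\le\tau/8$,*
$$\frac1Z\sum_u\big(G_k(u,h)-G_k'(u,h)\big)^2\ge c\,\varepsilon_0^2H.$$

*Proof.* The left side equals $\frac12|a_{k,h}(\beta)-a_{k,h}(\beta')|^2$. Changing the sign of $\beta$ conjugates $a_{k,h}$. It therefore suffices to prove $-\operatorname{Im}a_{k,h}(\beta)\ge c\varepsilon_0\sqrt H$ for $\beta\in[\varepsilon_0/8,\varepsilon_0]$.

Write $\chi=|\chi|e^{-\mathrm i\theta}$, where $\theta=\arctan(\beta\tan\omega)\in[\beta\omega,2\beta\omega]$. Since $0.11\le\omega\sqrt H\le0.121$,
$$c\,\varepsilon_0\sqrt H\le H\theta\le2^{-14}.$$

Let $\xi=\xi_k$ and $J=\lceil(\xi-h)/L\rceil\ge0$. We have $\mathbb E\xi=\tau-1\ge\tau/2$ and $\mathbb E\xi^2\le2\tau^2$, so $\mathbb EJ^2\le6H^2$. The Paley–Zygmund and Markov inequalities give
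$$\Pr(\tau/4\le\xi\le64\tau)\ge\tfrac1{32}-\tfrac1{64}=\tfrac1{64}.$$
On this event, $H/8\le J\le65H$ and $|\chi|^J\ge1-J\omega^2/2\ge1/2$. Using $\sin x\ge x-x^2$ for $x\ge0$, we conclude that
$$-\operatorname{Im}a_{k,h}=\mathbb E\big[|\chi|^J\sin(J\theta)\big]\ge2^{-10}H\theta-6H^2\theta^2\ge2^{-11}H\theta.\qquad∎$$

**Lemma 5 (Reduction to Testing).** *Let $\Pi_+,\Pi_-$ be priors on instances that give the learner the same side information. Suppose that:*

1. *$\Pi_+$ yields a positive instance, and $\Pi_-$ a negative one, each with probability at least $15/16$;*
2. *the two laws of the data have total variation distance at most $5/16$;*
3. *a fixed measure $\nu$ satisfies $\nu\le\mu$ in every instance, and $\|G_k-G_k'\|_\nu\ge\Delta$ for all positive-negative pairs.*

*Then every estimator has expected loss at least $\Delta^2/16$ on some instance.*

*Proof.* Guess the prior according to whether the estimate of $G_k$ is closer, under $\|\cdot\|_\nu$, to the positive or the negative instances. Under an equal mixture of the priors, this guess is wrong with probability at least $11/32$. So with probability at least $9/32$, it is wrong and the instance has the sign of its prior. On that event the loss is at least $\Delta^2/4$. ∎

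The definitions of $H$ and $\varepsilon_0$ also give
$$\varepsilon_0^2H\min\{1,\tau/L\}=\varepsilon_0^2\tau/L\ge c\min\{1,\tau\varepsilon^2/L\}.\tag{8}$$

## C Proof of Theorem 1

Take $L=2$ and the four features
$$\mathbb 1\{h=j\}\cos(\omega u),\qquad \mathbb 1\{h=j\}\sin(\omega u),\qquad j\in\{0,1\}.$$
They have the stated norm and covariance, and they represent $B_1$. The time-reversed kernel acts by
$$\mathbb 1\{h=0\}e^{\mathrm i\omega u}\mapsto\mathbb 1\{h=1\}e^{\mathrm i\omega u},\qquad \mathbb 1\{h=1\}e^{\mathrm i\omega u}\mapsto\chi\,\mathbb 1\{h=0\}e^{\mathrm i\omega u}.$$
This proves Bellman completeness and realizability.

Let $K=\lceil\log_2(8Y)\rceil$. If the constant in the hypothesis is small enough, then $Y$ exceeds any prescribed absolute constant, and
$$T\le\frac{Y}{128eK},\qquad \frac{324K^4}{Y}\le\frac1{16}.\tag{9}$$

**Step 1: Priors.** Let $x_j=1+\frac{K^2}2(1+\cos(j\pi/K))$ for $0\le j\le K$. These nodes lie in $[1,2K^2]$. Put $\pi_j=\prod_{i\ne j}x_i/(x_i-x_j)$. By Lagrange interpolation, $\sum_j\pi_jF(x_j)=F(0)$ for every polynomial $F$ of degree at most $K$.

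The signs of the $\pi_j$ alternate. Let $\mathsf T_K$ be the Chebyshev polynomial, and take $F(x)=\mathsf T_K(2(x-1)/K^2-1)$, which equals $(-1)^j$ at $x_j$. This gives
$$\sum_j|\pi_j|=\mathsf T_K(1+2/K^2)\le\mathsf T_K(\cosh(2/K))=\cosh2<4.$$
Let $(\lambda,b)$ equal $(x_j,\operatorname{sign}\pi_j)$ with probability proportional to $|\pi_j|/x_j$. Then
$$\mathbb E[b\lambda]\ge\tfrac14\mathbb E\lambda,\qquad \mathbb E[b\lambda^i]=0\quad(2\le i\le K+1).\tag{10}$$

Under $\Pi_\pm$, draw the pairs $(\lambda_y,b_y)$ independently from the law of $(\lambda,\pm b)$. Set $q_y=\lambda_y/\sum_{y'}\lambda_{y'}$. Choose $(b_{y,0},b_{y,1})$ uniformly subject to having product $b_y$.

The variable $(b-1/8)\lambda$ has mean at least $1/8$ and absolute value at most $9K^2/4$. By Chebyshev's inequality, $\pm\beta\ge\varepsilon_0/8$ fails with probability at most $324K^4/Y$. This verifies condition 1 of Lemma 5.

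**Step 2: Indistinguishability.** Put $s=16T/Y$, and consider a sample whose size is Poisson with mean $s\sum_y\lambda_y$. This mean is at least $16T$, so the size is below $T$ with probability at most $1/8$.

Each transition enters or leaves exactly one ladder. Given the weights, the ladder counts $n_y$ are independent Poisson variables with means $s\lambda_y$. Given its count, the data from ladder $y$ depend only on its two signs. A single transition depends on only one sign, which is uniform whatever the parity. Thus the data can be generated, by the same procedure under both priors, from the independent statistics
$$\big(n_y,\ b_y\mathbb 1\{n_y\ge2\}\big),\qquad y=1,\dots,Y.$$

For one ladder, the total variation distance between the two laws of this statistic is
$$\sum_{j\ge2}\frac{\big|\mathbb E[b\,e^{-s\lambda}(s\lambda)^j]\big|}{j!}.$$
Expand the exponential. By (10), all terms of total degree at most $K+1$ vanish. By (9), $s\lambda\le K/(4e)$. The distance is therefore at most
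$$\sum_{i\ge K+2}\frac{(K/(2e))^i}{i!}\le\sum_{i\ge K+2}2^{-i}=2^{-K-1}.$$
Summing over ladders gives at most $1/16$. Keeping only the first $T$ transitions shows that the two $T$-sample laws are within $1/16+2/8=5/16$. This is condition 2.

**Step 3: Loss.** Let $\nu$ give mass $1/(2Z)$ to each root. Lemma 4 at $h=0$ verifies condition 3 with $\Delta^2=c\varepsilon_0^2H$. Lemma 5 and (8) finish the proof. ∎

## D Proof of Theorem 2

Fix $i$ and $f,g\in\mathcal N\cup\{G\}$, and abbreviate $S=S_i(f,g)$ and $\ell=\ell_i(f,g)$. Put $z=\sqrt{w(X_0)}-1$, so $w-1=2z+z^2$. Since $|S|\le4$ and $S^2\le2\ell^2$,
$$|(w-1)S|\le\frac{S^2}{512}+516z^2\le\frac{\ell^2}{256}+516z^2.\tag{11}$$

Each summand of $\hat S_i(f,g)$ has mean $\mathbb E[wS]$ and absolute value at most $4W$. Since $w\le2+2z^2$, its second moment is at most
$$W\,\mathbb E[wS^2]\le W(4\mathbb E\ell^2+32\varepsilon_H^2).$$
Apply Bernstein's inequality, a union bound and (11). With probability at least $1-1/T$, simultaneously for all these $i,f,g$,
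$$|\hat S_i(f,g)-\mathbb ES|\le\frac{\mathbb E\ell^2}{128}+\eta,\qquad \eta=C\Big(\varepsilon_H^2+\frac{Wp\log T}T\Big).$$
Equivalently,
$$\mathbb EQ_i(f,g)-\eta\le\hat S_i(f,g)\le\mathbb E\ell_i(f,g)+\eta.\tag{12}$$

Let $G^\circ\in\mathcal N$ be within $1/T$ of $G$. Exchanging $G$ and $G^\circ$ changes an empirical score by at most $CW/T$, which we may take to be at most $\eta$. By Lemma 3 and (12), $\hat S_i(G^\circ,g)\le2\eta$ for all $i$ and $g\in\mathcal N$. The choice of $\tilde G$ then gives $\hat S_i(\tilde G,G^\circ)\le2\eta$, so $\hat S_i(\tilde G,G)\le3\eta$.

Now (12) and (5) imply $(I-M)e(\tilde G)\le4\eta\mathbf 1$. Lemma 1 gives $\mathcal L(\tilde G)\le32\tau\eta$. The failure event contributes at most $4/T$ to the expected loss. ∎

## E Proof of Theorem 3

### E.1 Lower Bound

Use ladder chains with $q_y=1/Y$, so that $D$ is fixed. Under $\Pi_\pm$, choose the signs of each ladder independently and uniformly subject to $b_y=\pm1$. Then $\beta=\pm\varepsilon_0$. By (7), only two GVFs $G^\pm$ occur. For GVF $i$, take as features a basis of the span of $G_i^+$ and $G_i^-$.

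Label each transition by its ladder $y$ and the layer $h$ of its first state. The labels are independent and uniform on $YL$ values, whatever the signs. Given its label, a transition depends on the signs only through $b_{y,h}$.

Any $L-1$ signs of a ladder are independent and uniform under both priors. Hence, conditional on the labels, the two data laws agree unless some ladder is sampled in all $L$ layers. A union bound shows that this has probability at most $Y(T/(YL))^L$.

We have $YL\ge N/(4Z)$ and $Z\le53\sqrt\tau$. The hypothesis therefore gives $T\le\frac12(YL)^{1-1/L}$, so this probability is at most $1/8$.

Take $\nu=D/2$. At least a fraction $\frac18\min\{1,\tau/L\}$ of the layers satisfy $h\le\tau/8$. Lemmas 4 and 5, together with (8), prove part (a). ∎

### E.2 Estimating Path Expectations from Transitions

**Lemma 6.** *Assume the conditions of part (b). Let $F$ be a function of a path with $L'\le L$ transitions, with $|F|\le4L$. Put*
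$$T_0=\big\lceil2^{14}W^2L^5\varepsilon^{-6}N^{1-1/L}\big\rceil.$$
*From $LT_0$ samples, one can estimate $\mathbb E[w(X_0)F(X_0,\dots,X_{L'})]$ within $2\varepsilon^2$ with probability at least $3/4$.*

*Proof.* Let $\kappa=\varepsilon^2/(16WL^2N)$. For transitions $z_j=(x_j,x_j')$, define
$$U_F(z_1,\dots,z_{L'})=\hat\rho(x_1)\,F(x_1,x_1',x_2',\dots,x_{L'}')\prod_{j=2}^{L'}\frac{\mathbb 1\{x_j=x_{j-1}',\ D(x_j)\ge\kappa\}}{D(x_j)}.$$
Form $L'$ batches of $T_0$ samples. Let $\bar U$ be the average of $U_F$ over all choices of one transition from each batch.

*Bias.* The mean of $U_F$ is the target expectation restricted to paths with $D(X_t)\ge\kappa$ for $1\le t<L'$. Since $w\le2$ and $\rho\le2W$,
$$(w\mu)P^t\le2\mu\le4WD\qquad(t\ge0).\tag{13}$$
Thus the bias is at most $4L\cdot L\cdot4WN\kappa=\varepsilon^2$.

*Variance.* Let $U_1$ be the kernel for $F\equiv1$, so that $\mathbb EU_1\le2$. Fix the transitions with indices in a nonempty set $I$, and integrate out the others. Up to the first fixed transition, the resulting factor is at most $4W$ by (13). Each link between consecutive fixed transitions contributes a probability divided by some $D(x)\ge\kappa$. The part after the last fixed transition contributes at most one. Therefore
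$$\mathbb E[U_1\mid z_I]\le4W\kappa^{1-|I|},\qquad \mathbb E\big(\mathbb E[U_F\mid z_I]\big)^2\le128WL^2\kappa^{1-|I|}.$$

Two terms of $\bar U$ that share exactly the transitions in $I$ have covariance $\operatorname{Var}(\mathbb E[U_F\mid z_I])$. Such pairs form a fraction at most $T_0^{-|I|}$ of all pairs. Put $A=1024WL^3/\varepsilon^4$, so that $T_0\ge A\kappa^{-(1-1/L)}$. For $j\le L$ this gives $T_0^{-j}\kappa^{1-j}\le A^{-j}$. Hence
$$\operatorname{Var}\bar U\le128WL^2\sum_{j=1}^L\binom LjA^{-j}\le\frac{256WL^3}A=\frac{\varepsilon^4}4.$$
Chebyshev's inequality completes the proof. ∎

### E.3 Upper Bound

Set $n=\min\{L,\lceil8\tau\rceil\}$ and $r=\lfloor L/n\rfloor$. Let $S_i^s$ and $\ell_i^s$ be the scores on the block $X_{(s-1)n},\dots,X_{sn}$. Define
$$\Sigma_i(f,g)=\mathbb E\Big[w(X_0)\sum_{s=1}^rS_i^s(f,g)\Big].$$
In step 2 of Algorithm 1, let $\hat S_i(f,g)$ be the median of $\lceil Cp\log T\rceil$ independent estimates of $\Sigma_i(f,g)$ from Lemma 6. The same samples serve all $i,f,g$, so the assumed sample size suffices. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
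$$|\hat S_i(f,g)-\Sigma_i(f,g)|\le2\varepsilon^2\qquad\text{for all }i\text{ and all }f,g\in\mathcal N.$$
We work on this event. Its complement adds at most $4/T\le\varepsilon^2/L$ to the expected loss.

**The true GVF has a small score.** By Lemma 3, the variables $\ell_i^s(G,g)$, $1\le s\le r$, are centered and pairwise orthogonal. Let $V$ be the sum of their second moments. Since $w\le2$, we have $\mathbb E(w-1)^2\le6\varepsilon^2$. The Cauchy–Schwarz inequality and $w\ge1/2$ give
$$\Sigma_i(G,g)\le\sqrt{6\varepsilon^2V}-V/256\le384\varepsilon^2.\tag{14}$$
This bound does not grow with $r$: the ratio error is paid once for the whole path.

The scores $\Sigma_i$ are $Cr$-Lipschitz, and $r/T\le\varepsilon^2$. Comparing $\tilde G$ with the net point $G^\circ$, as in Appendix D, yields
$$\Sigma_i(\tilde G,G)\le C\varepsilon^2\qquad\text{for all }i.\tag{15}$$
Write $e=e(\tilde G)$.

**Case 1: $L<\lceil8\tau\rceil$.** Here $n=L$ and $r=1$. Inequality (11) holds for blocks of any length. Together with (5) and (15), it gives $(I-M^L)e\le C\varepsilon^2\mathbf 1$. By Lemma 1,
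$$\max_ie_i\le C\varepsilon^2(1+\tau/L)\le C\tau\varepsilon^2/L.$$

**Case 2: $L\ge\lceil8\tau\rceil$.** Here $M^n\mathbf 1\le\frac18\mathbf 1$ by Lemma 1, and $r\ge L/(18\tau)$. Sum (3) over the blocks, multiply by $w(X_0)\in[1/2,2]$, and take expectations:
$$\Sigma_i(\tilde G,G)+\Sigma_i(G,\tilde G)\ge r\Big(\frac{e_i}2-2(M^ne)_i\Big)\ge r\Big(\frac{e_i}2-\frac{\max_je_j}4\Big).$$
Choose $i$ to maximize $e_i$. By (14) and (15), $\max_ie_i\le C\varepsilon^2/r\le C\tau\varepsilon^2/L$.

In both cases, (5) gives $\mathcal L(\tilde G)\le C\tau\varepsilon^2/L$, which proves part (b). ∎
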